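# Controlling Wasserstein Distances by Finite Sketches: The Optimal Hölder Exponent with Application to Generative Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressive statistical learning replaces a dataset by the average of $m$ features. Such a sketch serves all Wasserstein regular tasks if it controls the Wasserstein distance on the model set with some Hölder exponent. We determine the best exponent that Lipschitz features can guarantee. Over model sets of box dimension $D$ whose distributions have $k$-dimensional supports, it equals
$$\frac{m-2D}{m+(m-2)\min(D,k)/2}$$
for every $m>\max(2,2D)$. We approach this value by minimizing a Newtonian energy over feature maps. The same argument improves the embedding theorem of Hunt and Kaloshin and gives its sharp form. For generative networks with $P$ weights and latent dimension $k$, we construct $O(P)$ explicit random features whose exponent is as close as desired to $2/(k+2)$. No Lipschitz sketch does better, even for small ReLU networks. Finally, in the presence of uniform outliers, a Hölder exponent $\delta$ is necessary as well as sufficient for learning at rate $n^{-\delta/2}$ from the exact sketch. The formula above is therefore the exact trade-off between sketch size and convergence rate.

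## 1. Introduction

Compressive statistical learning (CSL) summarizes samples $x_1,\dots,x_n$ by a *sketch* $\mathbf s=\frac1n\sum_i\Phi(x_i)\in\mathbb R^m$ and learns from this vector alone (Gribonval et al., 2021a). The hope is that $m$ can be of the order of the number of parameters, however large $n$ is. Guarantees of this kind have been obtained one model at a time, notably for separated mixtures (Gribonval et al., 2021b; Belhadji and Gribonval, 2024).

Vayer and Gribonval (2023) proposed a general route. They showed that many tasks are *Wasserstein regular*, meaning that their risks are controlled by a Wasserstein distance. Writing $\mathcal A\pi=\int\Phi\,d\pi$, it is then enough to prove, on a *model set* $\mathfrak S$ of distributions, that
$$\forall\pi,\pi'\in\mathfrak S,\qquad W_1(\pi,\pi')\le C\,|\mathcal A\pi-\mathcal A\pi'|^{\delta}.\tag{1}$$
This implies their Hölder Lower Restricted Isometric Property (Hölder LRIP) and a learning rate $n^{-\delta/2}$. They proved such bounds with a kernel norm on the right-hand side, which amounts to $m=\infty$. They left open the passage to finite $m$, and the application to generative networks, which are learned from sketches in practice (Schellekens and Jacques, 2020). It also remained unclear whether the slow rate $n^{-\delta/2}$ comes from sketching or from the analysis.

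Our first contribution is the exact value of the best exponent in (1), as a function of the sketch size and of two dimensions of the model (Theorem 2). The usual tool for such questions is a random map with a union bound, and it falls short of this value. We instead treat differences of distributions as charges repelled from the origin, and choose the feature map of least energy. This also gives the optimal exponent for linear embeddings of finite-dimensional subsets of a Hilbert space (Theorem 9).

Our second contribution concerns generative networks. An explicit random sketch, of size proportional to the number of weights, satisfies (1) with an exponent governed by the latent dimension (Corollary 10). Its limiting value $2/(k+2)$ is optimal for ReLU networks (Theorem 11).

Our third contribution is statistical. When the data contain uniform outliers, (1) is equivalent to learnability at rate $n^{-\delta/2}$ (Theorem 13). For ReLU generators, no fixed Lipschitz sketch then beats $n^{-1/(k+2)}$, whereas the full sample gives $\sqrt{\log n/n}$.

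**Organization of the paper.** Section 2 determines the optimal exponent. Section 3 treats generative networks, and Section 4 draws the consequences for CSL. The longer proofs are in the appendices.

### 1.1 Notations and Definitions

**Measures.** Throughout, $|\cdot|$ is the Euclidean norm, $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and $\mathcal P(\mathcal X)$ is the set of probability measures on $\mathcal X$. We write $\langle f,\nu\rangle=\int f\,d\nu$, also for vector-valued $f$. For a signed measure $\nu$ of zero mass, $\|\nu\|_W$ is the maximum of $\langle f,\nu\rangle$ over $1$-Lipschitz $f$ with $f(0)=0$. A maximizer is called a *potential*. By duality, $W_1(\pi,\pi')=\|\pi-\pi'\|_W$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the distributions or scales under consideration.

**Dimensions.** Let $\mathcal N(E,r)$ be the least cardinality of an $r$-net of a metric space $E$. Its *box dimension* is
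$$\dim E=\limsup_{r\to0}\frac{\log\mathcal N(E,r)}{\log(1/r)}.$$
Model sets $\mathfrak S\subseteq\mathcal P(\mathcal X)$ carry the metric $W_1$. We say that $\mathfrak S$ has *$k$-dimensional supports* if, for some $L\ge1$,
$$\forall\pi\in\mathfrak S,\ \forall r\in(0,1],\qquad\mathcal N(\operatorname{supp}\pi,r)\le(L/r)^k.\tag{2}$$
The supports may vary with $\pi$, and (2) always holds with $k=d$.

## 2. Controlling Wasserstein Distances by Finite Sketches

We consider Lipschitz feature maps. They are exactly those for which $|\mathcal A\pi-\mathcal A\pi'|\lesssim W_1(\pi,\pi')$ on $\mathcal P(\mathcal X)$, so that the sketch is stable under modeling errors.

**Definition 1.** The *sketch exponent* $\delta_m(\mathfrak S)$ is the supremum of the $\delta\in(0,1]$ such that (1) holds for some $C$ and some Lipschitz $\Phi:\mathcal X\to\mathbb R^m$. It is $0$ if there is no such $\delta$. The *kernel exponent* $\delta_\infty(\mathfrak S)$ is defined in the same way, with $\Phi$ valued in a Hilbert space.

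In the terminology of Vayer and Gribonval (2023), $\delta_\infty$ is the supremum of the $\delta$ for which $(\mathfrak S,W_1)$ is $(\kappa,\delta)$-embeddable, over all kernels $\kappa$ whose norm is dominated by $W_1$. Clearly $\delta_m\le\delta_\infty$. Our main result is the following.

**Theorem 2.** *Let $D>0$, and let $m\ge3$ and $1\le k\le d$ be integers. Set $\tau=\min(D,k)$. The minimum of $\delta_m(\mathfrak S)$ over all model sets with $\dim\mathfrak S\le D$ and $k$-dimensional supports is*
$$\delta^\star(m,D,\tau):=\frac{\max(m-2D,\,0)}{m+(m-2)\tau/2}.$$

We first describe the obstructions, then the constructions.

### 2.1 Necessary Conditions

**Lemma 3.** *If (1) holds for a Lipschitz $\Phi:\mathcal X\to\mathbb R^m$, then $\dim\mathfrak S\le m/\delta$.*

*Proof.* The bounded set $\mathcal A(\mathfrak S)$ splits into $O(t^{-m})$ pieces of diameter at most $t$. Their preimages in $\mathfrak S$ have diameter at most $Ct^\delta$. ∎

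The next obstruction, proved in Appendix A.1, applies even to features designed with full knowledge of the model.

**Proposition 4.** *With the notation of Theorem 2, there is a compact model set with $\dim\mathfrak S\le D$ and $k$-dimensional supports such that $\delta_m(\mathfrak S)\le\delta^\star(m,D,\tau)$.*

The construction explains the formula. At scale $\varepsilon$ the model contains about $\varepsilon^{-\tau}$ orthogonal oscillations of Wasserstein norm $\varepsilon$. Any sketch maps one of them to a vector of length at most about $s=\varepsilon^{1+\tau/2}$. That vector can be cancelled to accuracy $t$ by one of $(s/t)^m$ small corrections. A set of dimension $D$ has room for $t^{-2D}$ differences at resolution $t$. The balance $\varepsilon^{-\tau}(s/t)^m=t^{-2D}$ gives $\varepsilon=t^{\delta^\star}$.

### 2.2 Sufficient Conditions: From Kernels to Finite Sketches

A union bound over random features requires $t^{-2D}(t/s)^m\lesssim1$, which misses the above balance by the factor $\varepsilon^{-\tau}$. The following lemma recovers this factor. For $\Phi=(f_1,\dots,f_m)\in V^m$ and $v\in V^*$, we write $\langle\Phi,v\rangle=(\langle f_i,v\rangle)_i\in\mathbb R^m$.

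**Lemma 5.** *Let $m\ge3$ and $2\le p<\infty$, and let $V$ be a closed subspace of a space $L_p(\mu)$. Consider countably many nonzero $v_l\in V^*$ and weights $w_l>0$. Suppose that the energy*
$$\mathcal E(\Phi)=\sum_lw_l\,|\langle\Phi,v_l\rangle|^{2-m}$$
*is finite for some $\Phi\in V^m$. Then there are $\Phi\in V^m$ and $c>0$ such that*
$$\forall l,\qquad|\langle\Phi,v_l\rangle|^m\ge c\,\min\big(w_l\|v_l\|_{V^*}^2,\ \|v_l\|_{V^*}^m\big).$$

*Proof.* Put $\|\Phi\|^p=\int|\Phi|^pd\mu$. The functional $\mathcal E(\Phi)+\|\Phi\|^p$ is coercive on the reflexive space $V^m$. It is weakly sequentially lower semicontinuous, by Fatou's lemma for the first term and convexity for the second. Let $\Phi$ be a minimizer.

Fix $l$, and set $\rho=|\langle\Phi,v_l\rangle|>0$ and $R=2\rho/\|v_l\|_{V^*}$. If $R>1$, the claim holds with $c=2^{-m}$. Otherwise choose $u\in V$ of norm one with $\langle u,v_l\rangle=\|v_l\|_{V^*}$. Let $y$ be uniform on the sphere of radius $R$ in $\mathbb R^m$, and let $\Phi'=\Phi+uy$.

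Newton's shell theorem states that, for $z\in\mathbb R^m$ and $a\in\mathbb R$,
$$\mathbb E|z+ay|^{2-m}=\max(|z|,|a|R)^{2-m}.$$
Hence no term of the energy increases on average, and the $l$-th term becomes $w_l(2\rho)^{2-m}$. This gives
$$\mathbb E\,\mathcal E(\Phi')\le\mathcal E(\Phi)-\tfrac12w_l\rho^{2-m}.$$
The Hessian of $z\mapsto|z|^p$ has norm at most $p^2|z|^{p-2}$, and $\mathbb Ey=0$. Taylor's formula and Hölder's inequality therefore give
$$\mathbb E\|\Phi'\|^p-\|\Phi\|^p\le\frac{p^2R^2}2\int(|\Phi|+|u|)^{p-2}u^2\,d\mu\le\frac{p^2R^2}2(\|\Phi\|+1)^{p-2}.$$
By minimality, $w_l\rho^{2-m}\le4p^2(\|\Phi\|+1)^{p-2}\rho^2/\|v_l\|_{V^*}^2$, which is the claim. ∎

In Appendix A.2 we apply the lemma in a Sobolev space slightly smaller than the space of Lipschitz functions. A kernel serves only to show that the energy is finite somewhere.

**Theorem 6.** *If $\dim\mathfrak S\le D$, $\delta_\infty(\mathfrak S)>0$ and $m>\max(2,2D)$, then*
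$$\delta_m(\mathfrak S)\ge\frac{m-2D}{2+(m-2)/\delta_\infty(\mathfrak S)}.$$
*In particular, $\delta_m(\mathfrak S)\to\delta_\infty(\mathfrak S)$ as $m\to\infty$.*

Thus, on a finite-dimensional model, kernel inequalities pass to finite sketches. No separation or identifiability assumption is needed.

### 2.3 Sufficient Conditions: Bounds on the Kernel Exponent

It remains to bound $\delta_\infty$ from below. The first bound uses only the dimension of the model (see Appendix A.3).

**Proposition 7.** *If $\dim\mathfrak S\le D$, then $\delta_\infty(\mathfrak S)\ge2/(D+2)$.*

The second bound uses the supports, and comes with explicit features. Let
$$\varphi(x)=\big(1-\max(0,x_1,\dots,x_d)+\min(0,x_1,\dots,x_d)\big)_+$$
be the hat function of the Kuhn triangulation of $\mathbb R^d$. Given $\gamma\in(0,\frac12]$, draw $u$ uniformly in $[0,1]^d$ and $\xi_{jz}$ uniformly in $[-1,1]$, all independently, and set
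$$F(x)=\sum_{j\ge0}2^{-(1+\gamma)j}\sum_{z\in\mathbb Z^d}\xi_{jz}\,\varphi\big(2^j(x-u)-z\big).\tag{3}$$
At each level $j$, at most $d+1$ terms are nonzero, and they are found by sorting $d$ numbers. Given access to the $\xi_{jz}$, one can thus evaluate $F(x)$ to accuracy $\eta$ with $O(\log(1/\eta))$ such sorts.

**Theorem 8.** *Let $\mathfrak S$ satisfy (2) with $k\ge1$, and suppose that $\mathcal N(\mathfrak S,r)\le(B/r)^D$ for $r\in(0,1]$, where $B\ge1$. Let $m\ge(2D+1)/\gamma$ and $\Phi=m^{-1/2}(F_1,\dots,F_m)$, where the $F_i$ are independent copies of (3). Then $|\Phi|\le2$ and $\Phi$ is $4\sqrt d/\gamma$-Lipschitz. With probability at least $1-2^{1-m}$,*
$$\forall\pi,\pi'\in\mathfrak S,\qquad W_1(\pi,\pi')\le600\,L\,d^2B^\gamma\,|\mathcal A\pi-\mathcal A\pi'|^{\frac{2(1-\gamma)}{k+2+2\gamma}}.$$

The proof is in Appendix A.4. Note that the law of the features does not depend on the model.

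*Proof of Theorem 2.* Proposition 7 and Theorem 8, with $\gamma\to0$, give $\delta_\infty\ge2/(\tau+2)$. For $m>2D$, Theorem 6 then gives $\delta_m\ge\delta^\star$, and for $m\le2D$ this inequality is trivial. Proposition 4 provides a model with equality. ∎

### 2.4 Conclusion and Related Works

A model set thus admits a finite sketch satisfying (1) if and only if its box dimension is finite, and Theorem 2 gives the best exponent that can be guaranteed.

#### 2.4.1 Embeddings of Finite-Dimensional Sets

The qualitative part of this statement follows from known results. After Mañé (1981) and Foias and Olson (1996), Hunt and Kaloshin (1999) proved that a subset $S$ of a Hilbert space with $\dim S\le D$ is embedded by almost every linear map into $\mathbb R^m$, $m>2D$. The inverse is Hölder with any exponent below
$$\frac{m-2D}{m+m\tau/2}.$$
Here $\tau\le D$ is the *thickness* of $S$. It is defined like $\dim S$, with $\mathcal N(S,r)$ replaced by the least dimension of a subspace that passes within distance $r$ of every point of $S$. Robinson (2009) gave a version for Banach spaces, with a smaller exponent, which applies to $\|\cdot\|_W$. The Hilbert bound is sharp in the limit $m\to\infty$ (see also Pinto de Moura and Robinson, 2010). To our knowledge, the optimal exponent for finite $m$ was unknown. Our argument determines it (see Appendix A.5).

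**Theorem 9.** *Let $0<\tau\le D$ and $m>\max(2,2D)$. Let $S\subset\ell_2$ be compact, with box dimension at most $D$ and thickness at most $\tau$. For every $0<\delta<\delta^\star(m,D,\tau)$, there is a bounded linear $A:\ell_2\to\mathbb R^m$ with $\|x-x'\|\lesssim|Ax-Ax'|^\delta$ on $S$. For some such $S$, no bounded linear map achieves any $\delta>\delta^\star(m,D,\tau)$.*

For instance, when $D=\tau=1$ and $m=3$, the optimal exponent is $2/7$, where the earlier bound is $2/9$. Unlike the earlier theorem, ours concerns a well-chosen map and not almost every map. Lemma 5 borrows from the use of superharmonicity to separate Fekete points (Dahlberg, 1978). It can be seen as an $\mathbb R^m$-valued relative of the complex plank theorem (Ball, 2001) and of its variational proof (Ortega-Moreno, 2021).

#### 2.4.2 Sketches and Kernel Norms

Amir et al. (2023) showed that $2D+1$ generic analytic features are injective on analytic models, and that moment maps are not bi-Lipschitz for Wasserstein distances. Wieck-Sosa and Shalizi (2026) apply their theorem to Fourier features. Injectivity alone gives no exponent. Puy et al. (2017) obtain restricted isometries when the *normalized* secant set is finite-dimensional, which we do not assume. Backurs et al. (2016) sketch the Wasserstein distance on a finite grid, with a size that grows with the resolution. For $m=\infty$, Hölder comparisons under moment conditions, with exponents that depend on $d$, appear in Modeste and Dombry (2024) and Letrouit and Mérigot (2026).

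The proof of Theorem 8 combines the union bound of Hunt and Kaloshin with a multiscale transport bound of the kind used by Indyk and Thaper (2003) and Weed and Bach (2019). The series (3) is a form of the lattice noise used in computer graphics (Perlin, 1985).

## 3. Generative Networks

### 3.1 A Sketch of Size Linear in the Number of Weights

Consider generators $G_\theta:[0,1]^k\to\mathcal X$, indexed by $\theta\in\Theta\subseteq[-w,w]^P$, such that
$$|G_\theta(z)-G_{\theta'}(z')|\le L_0|z-z'|+B_0\|\theta-\theta'\|_\infty.$$
The model set consists of the laws of $G_\theta(Z)$, with $Z$ uniform on $[0,1]^k$. Partitioning both cubes into small cubes gives the hypotheses of Theorem 8 with $L=1+L_0\sqrt k$, $B=1+2wB_0$ and $D=P$.

**Corollary 10.** *For such a model, any $m\ge(2P+1)/\gamma$ features of the form (3) satisfy (1) with probability at least $1-2^{1-m}$, with*
$$\delta=\frac{2(1-\gamma)}{k+2+2\gamma},\qquad C=600\,Ld^2B^\gamma.$$

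The exponent does not depend on the depth, the width or the ambient dimension. The constant $B$ may be exponential in the depth, but a sketch of size $O(P\log(eB))$ already allows $B^\gamma\le e$.

### 3.2 The Exponent Is Optimal for ReLU Networks

Let $\mathfrak S_{\rm ReLU}$ be the model set of all fully connected ReLU networks of a fixed architecture that have weights and biases in $[-w,w]$ and map $[0,1]^k$ into $\mathcal X$. We assume that $k<d$, that $w\ge2^{k+1}$, and that there is at least one hidden layer, each of width at least $2k+2$.

**Theorem 11.** *Let $\Psi$ be a Lipschitz map from $\mathcal X$ to a Hilbert space. For every small $\varepsilon>0$, there are $\pi,\pi'\in\mathfrak S_{\rm ReLU}$ with*
$$W_1(\pi,\pi')\gtrsim\varepsilon,\qquad\|\langle\Psi,\pi-\pi'\rangle\|\lesssim\varepsilon^{1+k/2}.$$
*Consequently,*
$$\lim_{m\to\infty}\delta_m(\mathfrak S_{\rm ReLU})=\delta_\infty(\mathfrak S_{\rm ReLU})=\frac2{k+2}.$$

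The proof, in Appendix B, folds the latent cube into a few nearly parallel sheets. To tell two such stacks apart, a feature must oscillate across the sheets while staying coherent along them. It cannot do so for all orientations at once.

**Remark 12.** The same proof gives two further obstructions. First, every bounded measurable feature map has $\delta\le2/k$. For $k\ge3$, the classical exponent $\delta=1$ is thus out of reach even without the Lipschitz assumption. Second, if the widths are at least $q+k+1$ and $w\ge2^q$, every feature map of class $C^q$ has $\delta\le1/q$. The exponent of Fourier sketches therefore tends to zero as the networks grow, while that of (3) stays fixed.

## 4. Application to Compressive Statistical Learning

### 4.1 Learning Guarantees

The passage from (1) to learning guarantees is that of Vayer and Gribonval (2023, Section 4). Since $W_p^p\le2^{p-1}W_1$ on $\mathcal X$, inequality (1) gives the Hölder LRIP for every $p$-Wasserstein regular task, with exponent $\delta/p$ and no additive error.

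More concretely, let $\mathfrak S$ be compact, and let $\Phi$ be $\Lambda$-Lipschitz with $|\Phi|\le2$. Draw the samples independently from any $\pi\in\mathcal P(\mathcal X)$, and let $\pi_0\in\mathfrak S$ be closest to $\pi$, at distance $e_0$. A minimizer $\hat\pi$ of $|\mathcal A(\cdot)-\mathbf s|$ over $\mathfrak S$ satisfies $|\mathcal A\hat\pi-\mathcal A\pi_0|\le2|\mathcal A\pi_0-\mathbf s|$. Therefore
$$\mathbb E\,W_1(\pi,\hat\pi)\le e_0+C\big(2\Lambda e_0+4n^{-1/2}\big)^\delta.$$
For any loss that is $1$-Lipschitz in the sample, a hypothesis that is optimal for $\hat\pi$ has excess risk at most $2W_1(\pi,\hat\pi)$.

### 4.2 The Hölder Exponent Determines the Rate

A decoder that sees the exact sketch can sometimes do better than this bound. For mixtures of $K$ Diracs, the empirical distribution lies in the model, so any injective sketch recovers it. We show that this effect disappears as soon as the data contain outliers.

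Fix $\alpha\in(0,1)$ and let $\lambda$ be the uniform distribution on $\mathcal X$. Draw the samples independently from $(1-\alpha)\pi+\alpha\lambda$, with $\alpha$ known, and define
$$R_n(\Phi,\mathfrak S)=\inf_\Delta\ \sup_{\pi\in\mathfrak S}\ \mathbb E\,W_1(\pi,\Delta(\mathbf s)).$$
The infimum is over all measurable decoders $\Delta:\mathbb R^m\to\mathcal P(\mathcal X)$. No noise is added to the sketch.

**Theorem 13.** *Let $\Phi:\mathcal X\to\mathbb R^m$ be Lipschitz. There are $c>0$ and $n_0$ such that, for every model set and every $n\ge n_0$,*
$$R_n(\Phi,\mathfrak S)\ge c\,\sup\big\{W_1(\pi,\pi'):\ \pi,\pi'\in\mathfrak S,\ |\mathcal A\pi-\mathcal A\pi'|\le n^{-1/2}\big\}.\tag{4}$$
*Moreover, for $\delta\in(0,1]$, we have $R_n(\Phi,\mathfrak S)=O(n^{-\delta/2})$ if and only if (1) holds for some $C$.*

The proof is in Appendix C. Combining it with Theorem 2, Corollary 10 and Theorem 11 gives the following.

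**Corollary 14.** *(i) For $m\ge3$, the best rate exponent that $m$ Lipschitz features can guarantee on the model sets of Theorem 2 is $\delta^\star(m,D,\min(D,k))/2$.*

*(ii) Every Lipschitz $\Phi$, of any finite size, has $R_n(\Phi,\mathfrak S_{\rm ReLU})\gtrsim n^{-1/(k+2)}$. For every $\rho<1/(k+2)$, the rate $n^{-\rho}$ is achieved with $O(P)$ features.*

### 4.3 Discussion

The full sample gives the rate $\sqrt{\log n/n}$ on every model of finite box dimension, by the minimum distance method of Yatracos (1985). Indeed, take an $n^{-1/2}$-net of $\mathfrak S$ and one potential for each pair of its elements. There are $n^{O(1)}$ potentials, all bounded by $1$. By Hoeffding's inequality, their integrals against $\pi$ can all be estimated within $O(\sqrt{\log n/n})$. The net element that best fits these estimates has a $W_1$ error of the same order.

The slowdown in Corollary 14 is therefore caused by sketching. With a fixed Lipschitz sketch, a parametric model is learned at a rate of nonparametric type.

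## 5. Conclusion & Perspectives

We determined the best Hölder exponent with which $m$ Lipschitz features control the Wasserstein distance on finite-dimensional models. We showed that this exponent is equivalent to a learning rate, and computed its limit for ReLU generators.

Several questions remain. The features of Theorem 6 come from an infinite-dimensional minimization, without an algorithm or explicit constants. Those of Theorem 8 are explicit but lose slightly more in the exponent. Theorem 2 concerns the worst model of given dimensions, and we do not know $\delta_m(\mathfrak S_{\rm ReLU})$ for finite $m$. Our statistical lower bounds assume that $\Phi$ does not change with $n$. Finally, we have not addressed the computational cost of decoding.

## Appendix A. Proofs of Section 2

### A.1 Proof of Proposition 4

*Oscillating measures.* Let $a=k^{-1/2}$, and let $\lambda_Q$ be uniform on $Q=[0,a]^k\times\{0\}\subset\mathcal X$. For $\omega\in\mathbb N^k\setminus\{0\}$, put
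$$e_\omega(x)=\prod_{j=1}^k\cos(\pi\omega_jx_j/a),\qquad g_\omega=e_\omega\lambda_Q.$$
Each $g_\omega$ has zero mass and $\|g_\omega\|_W\le1$.

For $N=2^i$, choose $\Omega_i\subseteq\{N,\dots,2N-1\}^k$ of cardinality $\lceil N^\tau\rceil$. This is possible since $\tau\le k$. Integration by parts in $x_1$ and Bessel's inequality give, for Lipschitz $f$,
$$\sum_{\omega\in\Omega_i}\langle f,g_\omega\rangle^2\le\operatorname{Lip}(f)^2N^{-2}.\tag{5}$$
For $\omega\in\Omega_i$ we also have $\langle e_\omega,g_\omega\rangle=2^{-k}$ and $\operatorname{Lip}(e_\omega)\lesssim N$. Hence $\|g_\omega\|_W\asymp1/N$.

*Parameters.* Put $s=N^{-1-\tau/2}$ and $R=is$. Since $\tau\le D$, we have $N^\tau\le s^{-D}$. If $m>2D$, define $t$ and $\theta$ by
$$t^{m-2D}=N^\tau s^m,\qquad N^\tau(s/t)^{\theta m}=t^{-D}.$$
Then $t=N^{-1/\delta^\star}<s$ and $(s/t)^{(1-\theta)m}=t^{-D}$, and so $\theta\in[0,1]$. If $m\le2D$, take $t=s^i$ and $\theta=\frac12$. In both cases,
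$$\forall r\in[t,s],\qquad N^\tau(s/r)^{\theta m}\le r^{-D}\quad\text{and}\quad(s/r)^{(1-\theta)m}\le r^{-D},\tag{6}$$
because these inequalities are affine in $\log r$ and hold at both endpoints.

Let $q=\lceil\log_2(R/t)\rceil$. Every point of $[-R,R]^m$ is within $t$, in the supremum norm, of a sum $R\sum_{l=1}^q2^{-l}\sigma_l$ with $\sigma_l\in\{\pm1\}^m$. We split the digits using
$$I=\{1\le l\le q:\ \lfloor\theta l\rfloor>\lfloor\theta(l-1)\rfloor\}.$$
Let $U$ be the set of these sums restricted to $l\in I$, and $U'$ the set of the sums restricted to $l\notin I$. Then $U+U'$ is a $t$-net of $[-R,R]^m$. Exactly $\lfloor\theta l\rfloor$ of the first $l$ digits belong to $I$. Fixing the first $\lceil\log_2(R/r)\rceil$ digits thus gives, for $r\in[t,s]$,
$$\mathcal N(U,2r)\lesssim i^m(s/r)^{\theta m},\qquad\mathcal N(U',2r)\lesssim i^m(s/r)^{(1-\theta)m}.\tag{7}$$
For $r=t$, the right-hand sides also bound the cardinalities of $U$ and $U'$.

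*The model set.* Assign to each $i$ an $m$-tuple $(\omega^1,\dots,\omega^m)$ of nonzero frequencies, in such a way that every tuple occurs infinitely often. Write $g(u)=\sum_ju_jg_{\omega^j}$ and
$$\mathfrak S_i=\{\lambda_Q+\tfrac12g_\omega+g(u):\ \omega\in\Omega_i,\ u\in U\}\ \cup\ \{\lambda_Q-g(u'):\ u'\in U'\}.$$
For $i\ge i_0$ we have $mR\le\frac12$, so these are probability measures on $Q$. They lie within $O(1/N)$ of $\lambda_Q$. Hence $\mathfrak S=\{\lambda_Q\}\cup\bigcup_{i\ge i_0}\mathfrak S_i$ is compact and has $k$-dimensional supports.

For every $r\le1/N$, the set $\mathfrak S_i$ is covered by $O(i^mr^{-D})$ balls of radius $O(r)$:

- for $r\in[t,s]$, this follows from (6) and (7);
- for $r<t$, it follows from the bound on the cardinalities;
- for $r>s$, use the cover at scale $s$, which has $O(i^mN^\tau)$ balls, and $N^\tau\le r^{-D}$.

All the sets $\mathfrak S_i$ with $1/N<r$ lie in a single ball of radius $O(r)$. Thus $\mathfrak S$ is covered by $O(r^{-D}\log^{m+1}(2/r))$ balls of radius $O(r)$, and $\dim\mathfrak S\le D$.

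*Bound on the exponent.* Let $\Phi:\mathcal X\to\mathbb R^m$ be Lipschitz. Choose a tuple such that the vectors $\mathcal Ag_{\omega^j}$ span the same space as all the $\mathcal Ag_\omega$, and consider the indices $i$ that carry this tuple.

By (5), some $\omega\in\Omega_i$ has $|\mathcal Ag_\omega|\lesssim s$. There is then $c\in\mathbb R^m$ with $\mathcal A(\frac12g_\omega+g(c))=0$ and $\|c\|_\infty\lesssim s$. For large $i$ we have $\|c\|_\infty\le R$, so $c$ is within $t$ of some $u+u'$. The corresponding $\pi,\pi'\in\mathfrak S_i$ satisfy $\pi-\pi'=\frac12g_\omega+g(u+u')$, whence
$$|\mathcal A\pi-\mathcal A\pi'|\lesssim t,\qquad W_1(\pi,\pi')\ge\tfrac12\|g_\omega\|_W-mR\gtrsim1/N.$$
Thus (1) forces $1/N\lesssim t^\delta$ for infinitely many $i$. If $m>2D$, this gives $\delta\le\delta^\star$. If $m\le2D$, it is impossible for any $\delta>0$. ∎

### A.2 Proof of Theorem 6

We first prove an abstract statement.

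**Proposition 15.** *Let $S$ be a totally bounded subset of a normed space $Z$, with $\dim S\le D$, and let $m>\max(2,2D)$. Let $V$ be as in Lemma 5, with a bounded bilinear pairing between $V$ and $Z$. Let $F$ be a random element of $V$ such that each $\langle F,v\rangle$ is a centered Gaussian, with standard deviation $\sigma(v)$. Suppose that, for some $1\le a\le b$,*
$$\forall v\in S-S,\qquad\|v\|_{V^*}\gtrsim\|v\|^a,\qquad\sigma(v)\gtrsim\|v\|^b.$$
*Put $\beta=2a+(m-2)b$. For every $D_1\in(2D,m)$, there is $\Phi\in V^m$ such that $\|v\|\lesssim|\langle\Phi,v\rangle|^{(m-D_1)/\beta}$ on $S-S$.*

*Proof.* For $j\ge0$, let $S_j$ be a smallest $2^{-j}$-net of $S$. List the nonzero $v\in S_j-S_j$, for all $j$, with weights $2^{-jD_1}\sigma(v)^{m-2}$. A standard Gaussian vector $g\in\mathbb R^m$ has $\mathbb E|g|^{2-m}<\infty$. So $m$ independent copies of $F$ have expected energy at most a constant times $\sum_j2^{-jD_1}|S_j|^2$, which is finite.

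Since $a\le b$ and $S$ is bounded, Lemma 5 gives $\Phi\in V^m$ and $c_1>0$ such that
$$\forall j,\ \forall v\in S_j-S_j,\qquad|\langle\Phi,v\rangle|\ge c_1\,2^{-jD_1/m}\|v\|^{\beta/m}.$$
Let $\Lambda$ be the norm of $\Phi$ as a map from $Z$ to $\mathbb R^m$. Given $x\ne x'$ in $S$, put $\varepsilon=\|x-x'\|$. Let $r=2^{-j}$ be the largest power of two not exceeding $c_2\varepsilon^{\beta/(m-D_1)}$. Since $\beta\ge m>D_1$, a small enough constant $c_2$ ensures
$$r\le\min(1,\varepsilon/4),\qquad c_1r^{D_1/m}(\varepsilon/2)^{\beta/m}\ge(2\Lambda+1)r.$$
Some $v\in S_j-S_j$ is within $2r$ of $x-x'$, and it has $\|v\|\ge\varepsilon/2$. Therefore
$$|\langle\Phi,x-x'\rangle|\ge|\langle\Phi,v\rangle|-2\Lambda r\ge r\gtrsim\varepsilon^{\beta/(m-D_1)}.\qquad∎$$

We now prove the theorem. Take for $Z$ the zero-mass measures with the norm $\|\cdot\|_W$, and for $S$ a translate of $\mathfrak S$. Fix $\gamma\in(0,1)$ and $p>\max(2,d/\gamma)$. Let $V$ be the Sobolev space $W^{1+\gamma,p}$ on the unit ball, with norm
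$$\|f\|_V^p=\int|f|^p+\sum_i\int|\partial_if|^p+\sum_i\iint\frac{|\partial_if(x)-\partial_if(y)|^p}{|x-y|^{d+\gamma p}}\,dx\,dy.$$
This formula identifies $V$ with a closed subspace of an $L_p$ space. For $\gamma p>d$, the space $W^{\gamma,p}$ of the ball embeds continuously in $L_\infty$ (Di Nezza et al., 2012, Theorem 8.2). Hence $\operatorname{Lip}(f)\lesssim\|f\|_V$.

Fix $0<\delta_0<\delta_\infty(\mathfrak S)$. Choose a $1$-Lipschitz Hilbert-valued $\Psi$, with $\Psi(0)=0$, such that $\|\nu\|_W\lesssim\|\langle\Psi,\nu\rangle\|^{\delta_0}$ on $\mathfrak S-\mathfrak S$. Extend $\Psi$ to $\mathbb R^d$ by composing with the projection onto $\mathcal X$.

For $r\le1$, compactness gives a finite-rank orthogonal projection $\Pi_r$ with $\|\Pi_r\Psi-\Psi\|\le r$ everywhere. Let $\Psi_r$ be the convolution of $\Pi_r\Psi$ with a standard mollifier of radius $r$. Then $\|\Psi_r-\Psi\|\le2r$, both $\Psi_r$ and $\partial_i\Psi_r$ have norm at most $1$, and
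$$\|\partial_i\Psi_r(x)-\partial_i\Psi_r(y)\|\lesssim\min(1,|x-y|/r).$$
Let $F_r$ be the inner product of $\Psi_r$ with a standard Gaussian vector in the range of $\Pi_r$. Integrating Gaussian moments gives
$$\mathbb E\|F_r\|_V^p\lesssim1+\int_{\mathbb R^d}\frac{\min(1,|h|/r)^p}{|h|^{d+\gamma p}}\,dh\lesssim r^{-\gamma p}.$$
Hence the series $F=\sum_{j\ge0}2^{-2\gamma j}F_{2^{-j}}$, with independent terms, converges almost surely in $V$.

For a nonzero $\nu\in\mathfrak S-\mathfrak S$, put $M=\|\langle\Psi,\nu\rangle\|$ and choose $r=2^{-j}\in(M/16,M/8]$. Keeping only this term of the series gives
$$\sigma(\nu)\ge r^{2\gamma}(M-4r)\gtrsim M^{1+2\gamma}\gtrsim\|\nu\|_W^{(1+2\gamma)/\delta_0}.$$
Similarly, mollify a potential of $\nu$ at radius $r=\|\nu\|_W/4$. The result has $V$-norm $O(r^{-\gamma})$, and its integral against $\nu$ is at least $\|\nu\|_W/2$. Thus $\|\nu\|_{V^*}\gtrsim\|\nu\|_W^{1+\gamma}$.

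Proposition 15 applies with $a=1+\gamma$ and $b=(1+2\gamma)/\delta_0$. We conclude by letting $\gamma\to0$, $\delta_0\to\delta_\infty(\mathfrak S)$ and $D_1\to2D$. ∎

### A.3 Proof of Proposition 7

One potential per pair of net points would be too many. We select fewer by a girth argument, as for greedy spanners (Althöfer et al., 1993).

Fix $\gamma>0$. For large $j$, put $\varepsilon=2^{-j}$ and $r=\varepsilon^{1+\gamma}$, and take an $r$-net of $\mathfrak S$ with $N\le r^{-D-\gamma}$ points. Put $\ell=2\lceil\log_2N\rceil+2=O(j)$, so that $2r\le\varepsilon/(4\ell)$ for large $j$.

We build a graph on the net. Suppose that two net points $\pi,\pi'$ have $W_1(\pi,\pi')\ge\varepsilon/2$, and that $|\langle f,\pi-\pi'\rangle|<\varepsilon/(2\ell)$ for all previously selected $f$. We then join them by an edge and select a potential of $\pi-\pi'$. We repeat this until no such pair remains.

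The graph has no cycle of length at most $\ell$. Indeed, the potential of the earliest edge of such a cycle has an increment of at least $\varepsilon/2$ along that edge. Its increments along the other edges are smaller than $\varepsilon/(2\ell)$ in modulus, so the increments cannot sum to zero.

It follows that there are at most $2N$ edges. Otherwise, repeatedly deleting vertices of degree at most $2$ leaves a subgraph of minimum degree at least $3$. The non-backtracking paths of length $\ell/2$ from one of its vertices would end at more than $N$ distinct vertices.

Let $\Psi_j$ be the vector of selected potentials divided by $\sqrt{2N}$. It is $1$-Lipschitz. If $\pi,\pi'\in\mathfrak S$ and $W_1(\pi,\pi')\ge\varepsilon$, then passing to the nearest net points gives
$$|\langle\Psi_j,\pi-\pi'\rangle|\ge\frac{\varepsilon/(2\ell)-2r}{\sqrt{2N}}\gtrsim j^{-1}\varepsilon^{1+(1+\gamma)(D+\gamma)/2}.$$
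The direct sum of the maps $j^{-1}\Psi_j$ is Lipschitz. It satisfies (1) whenever $1/\delta>1+(1+\gamma)(D+\gamma)/2$. Let $\gamma\to0$. ∎

### A.4 Proof of Theorem 8

The Kuhn triangulation is cut out by the hyperplanes $x_i\in\mathbb Z$ and $x_i-x_{i'}\in\mathbb Z$. We use the following standard facts.

- The triangulation is refined by its image under $x\mapsto x/2$.
- The translates $\varphi(\cdot-z)$ are its nodal functions, and they sum to one.
- A combination of them with coefficients in $[-1,1]$ has partial derivatives bounded by $2$.
- The support $K$ of $\varphi$ is a symmetric convex body of volume $d+1$. It lies between the balls of radii $1/\sqrt2$ and $\sqrt d$.

In particular, $|F|\le2$ and $\operatorname{Lip}(F)\le2\sqrt d/(1-2^{-\gamma})\le\Lambda:=4\sqrt d/\gamma$. The same bounds hold for $\Phi$.

*A multiscale bound.* Fix $\pi,\pi'\in\mathfrak S$, with $\nu=\pi-\pi'$ and $\varepsilon=\|\nu\|_W>0$. Let $f$ be a potential of $\nu$, extended to a $1$-Lipschitz function on $\mathbb R^d$. Write $\varphi_{jz}(x)=\varphi(2^j(x-u)-z)$ and $f_j=\sum_zf(u+2^{-j}z)\varphi_{jz}$, so that $|f_j-f|\le\sqrt d\,2^{-j}$.

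By nestedness, $f_j-f_{j-1}$ is a combination of the $\varphi_{jz}$ with coefficients of modulus at most $2\sqrt d\,2^{-j}$. On $\mathcal X$, the same holds for $f_0$ at level $0$. Choose $J$ with $4\sqrt d/\varepsilon\le2^J<8\sqrt d/\varepsilon$, so that $\langle f_J,\nu\rangle\ge\varepsilon/2$.

Let $n_j$ count the $z$ for which $\varphi_{jz}$ is not identically zero on $\operatorname{supp}\pi\cup\operatorname{supp}\pi'$, and put
$$\sigma_u^2=\sum_{j\le J}\sum_z2^{-2(1+\gamma)j}\langle\varphi_{jz},\nu\rangle^2.$$
The Cauchy–Schwarz inequality gives
$$\frac\varepsilon{4\sqrt d}\le\sum_{j\le J}2^{-j}\sum_z|\langle\varphi_{jz},\nu\rangle|\le\sigma_u\Big(\sum_{j\le J}2^{2\gamma j}n_j\Big)^{1/2}.\tag{8}$$

Cover the two supports by at most $2(Ld2^j)^k$ balls of radius $2^{-j}/d$. If $\varphi_{jz}$ is nonzero somewhere on the ball centered at $x_0$, then $z+2^ju\in2^jx_0+(1+\sqrt2/d)K$. As $2^ju$ is uniform modulo $\mathbb Z^d$, the expected number of such $z$ is at most $(1+\sqrt2/d)^d(d+1)\le9d$. Hence $\mathbb En_j\le18d(Ld2^j)^k$.

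Put $b=1+k/2+\gamma$ and $H=8Ld^{3/2}$. By (8) and Jensen's inequality,
$$\mathbb E\,\sigma_u^{-1}\le\frac{24d}\varepsilon(Ld)^{k/2}2^{(k/2+\gamma)J}\le3(H/\varepsilon)^b.$$

*Small-ball probability.* By the cube slicing theorem (Ball, 1986), a finite sum $\sum a_l\xi_l$ of independent uniform variables on $[-1,1]$ has density at most $1/(\sqrt2|a|)$. Adding the independent levels $j>J$ preserves this bound. Averaging over $u$, we find that $\langle F,\nu\rangle$ has density at most $(3/\sqrt2)(H/\varepsilon)^b$. A ball of radius $t\sqrt m$ in $\mathbb R^m$ has volume at most $(t\sqrt{2\pi e})^m$. Therefore
$$\mathbb P(|\mathcal A\nu|\le t)\le\big(9t\,(H/\|\nu\|_W)^b\big)^m.\tag{9}$$

*Union bound.* For each $r=2^{-l}$ with $l\ge0$, fix a smallest $r$-net of $\mathfrak S$. Call a difference $v$ of two of its points *bad* if
$$|\mathcal Av|\le4\Lambda r\qquad\text{and}\qquad\|v\|_W^b\ge72\Lambda H^bB^\gamma r^{1-\gamma}.$$
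By (9), a given $v$ is bad with probability at most $2^{-m}(r/B)^{\gamma m}\le2^{-m}(r/B)^{2D+1}$. Summing over $v$ and $l$, no difference is bad with probability at least $1-2^{1-m}$.

On this event, let $\pi,\pi'\in\mathfrak S$ and $t=|\mathcal A\pi-\mathcal A\pi'|\le2\Lambda$. For any $r=2^{-l}$ with $t\le2\Lambda r$, the difference $v$ of the nearest net points has $|\mathcal Av|\le4\Lambda r$. Since $v$ is not bad,
$$W_1(\pi,\pi')\le2r+\|v\|_W\le2H\big(72\Lambda B^\gamma r^{1-\gamma}\big)^{1/b}.$$
If $t=0$, let $r\to0$. Otherwise choose $r$ with $\Lambda r<t\le2\Lambda r$. This gives
$$W_1(\pi,\pi')\le2H(72\Lambda^\gamma)^{1/b}B^\gamma\,t^{(1-\gamma)/b}.$$
Finally, $b\ge3/2$ and $\Lambda^\gamma\le3d^{1/4}$, so $2H(72\Lambda^\gamma)^{1/b}\le600Ld^2$. ∎

### A.5 Proof of Theorem 9

For $j\ge1$, let $E_j$ be a nonzero subspace of least dimension that passes within $2^{-j}$ of every point of $S$. Let $g_j$ be independent standard Gaussian vectors in $E_j$. The series $F=\sum_jj^{-2}(\dim E_j)^{-1/2}g_j$ converges almost surely in $\ell_2$.

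The projection of $v\in S-S$ onto $E_j$ has norm at least $\|v\|-2^{1-j}$. Choosing $2^{-j}$ to be a small multiple of $\|v\|$ gives $\sigma(v)\gtrsim\|v\|^b$ for every $b>1+\tau/2$. Proposition 15, with $V=Z=\ell_2$ and $a=1$, proves the first claim.

For the second, repeat Appendix A.1 with the given $\tau$ and the following substitutions. Replace $\lambda_Q$ by $0$. Replace $(g_\omega)_{\omega\in\Omega_i}$ by the first $\lceil N^\tau\rceil$ basis vectors divided by $N$. Let the tuples run through the $m$-tuples of basis vectors. Inequality (5) becomes Bessel's inequality, and the rest of the proof is unchanged. The pieces with $N\lesssim1/r$ span a space of dimension $O(r^{-\tau})$, and the others lie within $r$ of $0$. So the thickness is at most $\tau$. ∎

## Appendix B. Proofs of Section 3

We prove Theorem 11 and Remark 12. The binomial weights below are those used for Dirac masses by Vayer and Gribonval (2023, Appendix A.5).

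*Two stacks of sheets.* Let $q=\lceil k/2\rceil+1$ and $0<\varepsilon\le1/q$. Put $a=1/(2\sqrt{k+1})$ and $h(t)=\min(t,1-t)$. For $0\le j\le q$, let $\mu_j$ be the law of
$$a\,\big(x,\ j\varepsilon h(x_1),\ 0,\dots,0\big),\qquad x\text{ uniform on }[0,1]^k.$$
With $c_j=2^{1-q}\binom qj$, define
$$\pi_\varepsilon=\sum_{j\text{ even}}c_j\mu_j,\qquad\pi'_\varepsilon=\sum_{j\text{ odd}}c_j\mu_j,\qquad\nu=\pi_\varepsilon-\pi'_\varepsilon.$$
Both $\pi_\varepsilon$ and $\pi'_\varepsilon$ are probability measures on the ball of radius $\frac12$. The sheets are graphs of $1$-Lipschitz functions, with vertical gaps of at least $a\varepsilon/4$ when $x_1\in[\frac14,\frac34]$. Hence $W_1(\pi_\varepsilon,\pi'_\varepsilon)\ge a\varepsilon/12$.

*Realization by networks.* Partition $[0,1]$ into intervals $I_j$ of lengths $c_j$, for $j$ even. Let $T$ map each of them affinely onto $[0,1]$, alternately increasing and decreasing, and put $Y=j\varepsilon\,h\circ T$ on $I_j$. The pair $(T,Y)$ is continuous and has at most $q+2$ affine pieces, with slopes of modulus at most $2^{q-1}$.

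For an orthogonal matrix $O$ and $|b|\le\frac12$, consider
$$G(z)=b+aO\big(T(z_1),z_2,\dots,z_k,Y(z_1),0,\dots,0\big).$$
This is a ReLU network with one hidden layer of at most $q+k+1\le2k+2$ units, and weights of modulus at most $2^q\le2^{k+1}$. Further hidden layers can copy the nonnegative activations. It generates the image of $\pi_\varepsilon$ under $x\mapsto Ox+b$. The same construction works for $\pi'_\varepsilon$.

*Fourier decay.* Let $S(\rho)$ be the mean of $|\hat\nu|^2$ on the sphere of radius $\rho$. We claim that
$$S(\rho)\lesssim\min(1,\varepsilon\rho)^{2q}(1+\rho)^{-k}.\tag{10}$$
First, the mean of $p(\omega)=\prod_{i\le k}(1+|\omega_i|)^{-2}$ on this sphere is $O((1+\rho)^{-k})$. To see this for $\rho\ge1$, split the sphere into pieces on which some $|\omega_l|\ge\rho/\sqrt d$. On such a piece, the other coordinates have density $O(\rho^{1-d})$. The piece contributes $O(\rho^{-k})$ if $l>k$, and $O(\rho^{-k-1})$ if $l\le k$.

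Each $\mu_j$ is the average of two uniform measures on $k$-dimensional rectangles with sides in $[a/2,a]$. After a rotation, the squared modulus of the Fourier transform of each is $O(p(\omega))$. This proves (10) for $\varepsilon\rho\ge1$.

For $\varepsilon\rho\le1$, we use
$$\hat\nu(\omega)=2^{1-q}\int_{[0,1]^k}e^{-\mathrm ia\sum_{i\le k}\omega_ix_i}\big(1-e^{-\mathrm ia\varepsilon\omega_{k+1}h(x_1)}\big)^q\,dx.$$
As a function of $x_1$, the last factor has supremum and total variation $O((\varepsilon\rho)^q)$. Integration by parts gives $|\hat\nu(\omega)|^2\lesssim(\varepsilon\rho)^{2q}p(\omega)$, which proves (10). Since $2q\ge k+2$, it follows that
$$S(\rho)\lesssim\varepsilon^{k+2}\rho^2\qquad\text{and}\qquad S(\rho)\lesssim\varepsilon^k.\tag{11}$$

*Averaging over rigid motions.* Extend $\Psi$ to a compactly supported Lipschitz map on $\mathbb R^d$. By Plancherel's formula, $\int|\omega|^2\|\hat\Psi(\omega)\|^2d\omega<\infty$. For a uniformly random orthogonal $O$, Plancherel's formula and (11) give
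$$\mathbb E_O\int_{\mathbb R^d}\Big\|\int\Psi(Ox+b)\,d\nu(x)\Big\|^2db=(2\pi)^{-d}\int\|\hat\Psi(\omega)\|^2S(|\omega|)\,d\omega\lesssim\varepsilon^{k+2}.$$
So for some $O$ and some $|b|\le\frac12$, the inner norm is $O(\varepsilon^{1+k/2})$. This gives the required pair, and hence $\delta_\infty\le2/(k+2)$. Corollary 10 gives $\lim_m\delta_m\ge2/(k+2)$, which completes the proof of Theorem 11.

For Remark 12, extend a bounded $\Psi$ by zero and use the second bound in (11). This gives pairs at sketch distance $O(\varepsilon^{k/2})$. Finally, the stacks can be built for any $q\ge1$, and $\nu$ is an average of $q$-th order finite differences with step $O(\varepsilon)$. Hence $|\mathcal A\nu|\lesssim\varepsilon^q$ when $\Phi$ is $C^q$. ∎

## Appendix C. Proofs of Section 4

We prove Theorem 13 by a two-point argument, in the spirit of Donoho and Liu (1991). The outliers play the role of Gaussian noise added to the sketch.

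We use Prokhorov's theorem in its multivariate form (see Bally and Caramellino, 2016). Consider i.i.d. vectors with finite, invertible covariance, and suppose that the law of some partial sum has a nonzero absolutely continuous part. Then the central limit theorem holds in total variation.

*Smoothing by the outliers.* If $\Phi$ is constant, the sketch carries no information and (4) is immediate. Otherwise, restricting to the affine hull of $\Phi(\mathcal X)$, we may assume that no function $\xi^\top\Phi$ with $\xi\ne0$ is constant. The covariance $\Gamma$ of $\Phi$ under $\lambda$ is then invertible.

Let $U_1,U_2,\dots$ be independent with law $\lambda$, and put $Z_N=\sum_{i\le N}\Phi(U_i)$. For each $\xi\ne0$, the Lipschitz function $\xi^\top\Phi$ has a nonzero gradient on a set of positive measure. So, if the ranges of the differentials of $\Phi$ at $U_1,\dots,U_i$ do not span $\mathbb R^m$, the next one enlarges their span with positive probability. Hence $(u_1,\dots,u_m)\mapsto\sum_i\Phi(u_i)$ has a surjective differential on a set of positive measure.

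By the coarea formula, the image of Lebesgue measure on this set is absolutely continuous. Prokhorov's theorem then shows that the total variation distance between the law of $Z_N$ and the Gaussian with mean $\mathbb EZ_N$ and covariance $N\Gamma$ tends to zero.

*Proof of (4).* Let $|\mathcal A\pi-\mathcal A\pi'|\le n^{-1/2}$, and let $N$ be binomial with parameters $(n,\alpha)$. Under the two hypotheses, $n\mathbf s$ has the laws of $Z_N+T$ and $Z_N+T'$. Here $T$ and $T'$ are the sums of $\Phi$ over $n-N$ further independent samples from $\pi$ and $\pi'$ respectively. We have
$$\mathbb E|T-T'|^2\le n^2|\mathcal A\pi-\mathcal A\pi'|^2+O(n)=O(n).$$
So, for large $n$, with probability at least $\frac12$ we have both $N\ge\alpha n/2$ and $|T-T'|\le C_1\sqrt n$.

Condition on such values of $(N,T,T')$. The two laws are then within $o(1)$, in total variation, of Gaussians with covariance $N\Gamma$ whose means are at bounded Mahalanobis distance. By convexity, the two unconditional laws of $\mathbf s$ are at total variation distance at most $1-2c$ for $n\ge n_0$. The constants $c>0$ and $n_0$ depend only on $\Phi$ and $\alpha$. For any decoder, the triangle inequality now gives
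$$\mathbb E_\pi W_1(\pi,\Delta(\mathbf s))+\mathbb E_{\pi'}W_1(\pi',\Delta(\mathbf s))\ge2c\,W_1(\pi,\pi'),$$
which proves (4).

*The equivalence.* Suppose that $R_n=O(n^{-\delta/2})$, and let $t=|\mathcal A\pi-\mathcal A\pi'|$. If $0<t\le n_0^{-1/2}$, then (4) with $n=\lfloor t^{-2}\rfloor$ gives $W_1(\pi,\pi')\lesssim t^\delta$. If $t=0$, let $n\to\infty$. For larger $t$, use $W_1\le2$. Thus (1) holds.

Conversely, assume (1). The vector $y=(\mathbf s-\alpha\mathcal A\lambda)/(1-\alpha)$ satisfies $\mathbb E|y-\mathcal A\pi|\lesssim n^{-1/2}$. Let $\Delta(\mathbf s)$ be the element of a finite $n^{-1/2}$-net of $\mathfrak S$ whose sketch is closest to $y$. Then
$$|\mathcal A\Delta(\mathbf s)-\mathcal A\pi|\le2|y-\mathcal A\pi|+\operatorname{Lip}(\Phi)\,n^{-1/2}.$$
Inequality (1) and Jensen's inequality give $R_n=O(n^{-\delta/2})$. ∎
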